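# WORST-CASE RATES OF ALTERNATING MINIMIZATION FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating minimization method for the rank-constrained model of matrix completion. Shen and Liu analyzed it under a restricted isometry assumption, which keeps the iterates bounded but fails as soon as one entry is missing. We determine what holds without it. For rank one, the answer depends on the size $s$ of the longest staircase in the pattern of observed entries. For all data and all starting points, the $k$th iterate has norm $O(k^{(s-1)/(2s-1)})$, and the objective is within $O(k^{-1/(2s-1)})$ of its limit. On every pattern with $s\ge2$, both orders are attained by noiseless data and a suitable start. For each $s\ge4$ they are also attained from the zero start, on a particular pattern and an open set of data. For $n\times n$ matrices and any fixed rank at least two, the objective still converges at a polynomial rate, but the worst exponent over patterns, data and starts drops from $1/(2n-1)$ to $2^{-\Theta(n)}$.

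## 1. Introduction

Given the entries of an $m\times n$ matrix $M$ on a nonempty index set $\Omega$, we consider the matrix completion model

$$\min_{W,Z\in\mathbb R^{m\times n}}\ \|W-Z\|^2\quad\text{s.t.}\quad W_{ij}=M_{ij}\ \ \forall (i,j)\in\Omega,\qquad \operatorname{rank}(Z)\le p, \tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm. Minimizing over $W$ and $Z$ in turn gives one of the basic methods for principal component analysis with missing data [11]. It is closely related to Hard-Impute [15], and it is singular value projection [16] with unit step.

Shen and Liu [18] implemented this method without singular value decompositions and studied its convergence. Their analysis starts from boundedness of the iterates [18, Lemma 2.4], which supplies the accumulation points used in their later results. That lemma assumes that the restricted isometry constant $\delta_p$ of the constraints is less than one. In (1.1), however, $\delta_p=1$ whenever an entry is missing, since a rank-one matrix supported on that entry is not observed at all. We ask how much of the lemma survives, and how fast the method converges when the lemma does not apply.

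Other convergence results leave this case open. Those in [14] need additional conditions on the instance. Those in [6] concern a longer step, incoherent matrices and random samples. The Kurdyka–Łojasiewicz theory [1] covers arbitrary data, but assumes a bounded sequence.

It is known that boundedness is a real issue. The infimum in (1.1) need not be attained [8], and barriers can separate a descent path from the solution [5]. Tanner, Thompson and Vary [19] exhibited numerically the divergence of several completion algorithms. Grandjean [9] studied unbounded gradient flows of general semialgebraic functions. To our knowledge, neither the worst-case speed of divergence of the present method nor the accompanying rate for its objective has been determined.

Write $f_k$ for the objective after $k$ iterations and $f_\infty$ for its limit, which need not be the optimal value. Our contributions are as follows.

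- For $p=1$ we associate an integer $s=s(\Omega)$ with each pattern and prove, for all data and starts,
$$\|Z^k\|=O\big(k^{\frac{s-1}{2s-1}}\big),\qquad f_k-f_\infty=O\big(k^{-\frac1{2s-1}}\big). \tag{1.2}$$
- We show that both orders are attained on every pattern with $s\ge2$, by rank-one data and a suitable start. For each $s\ge4$ we also give an $s\times2s$ pattern on which they are attained from $Z^0=0$, the start used in [18], for an open set of data.
- For fixed $p\ge2$ we prove that the best exponent in $f_k-f_\infty=O(k^{-\omega})$ valid for all $n\times n$ instances and all starts is $\omega=2^{-\Theta(n)}$.

All rates are asymptotic in $k$, with constants depending on the instance and the run. Apart from the zero-start example, the results hold for every value $\alpha\in(0,2)$ of the extension parameter of [18]. No fixed choice in that range therefore improves the exponents.

Section 2 proves the upper bounds, Section 3 constructs the matching examples, and Section 4 states what remains open.

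## 2. New upper bounds

As in [18], we allow general constraints $\mathcal A(W)=b$ with $\mathcal A\mathcal A^\top=I$. Let $Q$ be the orthogonal projector onto $\ker\mathcal A$. For (1.1), $Q$ sets the observed entries to zero. We study the version of the method in which the low-rank subproblem is solved exactly, with ties broken arbitrarily.

> **Algorithm 1: Alternating minimization**
>
> 1. Choose $Z^0$ and $\alpha\in(0,2)$, and set $W^1=\mathcal A^\top b+QZ^0$.
> 2. For $k=1,2,\dots$, let $Z^k$ be a best approximation of $W^k$ of rank at most $p$, and set $W^{k+1}=W^k-\alpha Q(W^k-Z^k)$.

The basic method has $\alpha=1$. Other values give the extension step [18, (2.12)]. The following invariant governs the case $p=1$.

DEFINITION 2.1. *A staircase of size $t$ in $\Omega$ consists of rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ such that*
$$(i_a,j_a)\in\Omega\ \ (a\le t),\qquad (i_{a+1},j_a)\in\Omega\ \ (a<t),\qquad (i_a,j_b)\notin\Omega\ \ (a<b).$$
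*We denote the largest size of a staircase by $s(\Omega)$.*

Thus a staircase is a square submatrix whose diagonal and subdiagonal are observed and whose entries above the diagonal are missing. We have $s(\Omega)\le\min\{m,n\}$. Also, $s(\Omega)=1$ exactly when $\Omega$ is a union of full rectangles with disjoint rows and disjoint columns.

Fix $F>0$ and consider runs with $\|W^1-Z^1\|^2\le F$. Let $\mathcal S$ be the set of pairs $(W,Z)$ such that $\mathcal A(W)=b$, $Z$ is a best approximation of $W$ of rank at most $p$, and $\|W-Z\|^2\le F$. This set is closed and semialgebraic. For such a pair we write
$$N=W-Z,\qquad D=QN,\qquad f=\|N\|^2,$$
and we use $N^k,D^k,f_k$ for the iterates. Note that $\|Z\|\le\|W\|\le\|Z\|+\sqrt F$.

PROPOSITION 2.2. *With $c_\alpha=\alpha(2-\alpha)$, the iterates satisfy*
$$f_k-f_{k+1}\ge c_\alpha\|D^k\|^2,\qquad \|W^{k+1}\|^2-\|W^k\|^2\le4|\langle D^k,Z^k\rangle|. \tag{2.1}$$
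*Along a differentiable curve in $\mathcal S$,*
$$f'=2\langle D,W'\rangle. \tag{2.2}$$

*Proof.* We have $f_{k+1}\le\|N^k-\alpha D^k\|^2=f_k-c_\alpha\|D^k\|^2$. Since $\langle D,W\rangle=\langle D,Z\rangle+\|D\|^2$, the second difference in (2.1) equals $-2\alpha\langle D^k,Z^k\rangle-c_\alpha\|D^k\|^2$. Along a curve, $t\mapsto\|W(t_0)-Z(t)\|^2$ is minimal at $t_0$, so $\langle N,Z'\rangle=0$. As $W'\in\ker\mathcal A$, this gives (2.2). □

We use four standard facts from real algebraic geometry; see [3, 20] for the first three and [2, Theorem 14.16] for the last.

- **(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** Let finitely many functions of $t$ be semialgebraic jointly in $t$ and a parameter. There is a number $\nu$, independent of the parameter, such that their domain consists of at most $\nu$ points and at most $\nu$ open intervals on which they are all $C^1$ and monotone.
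- **(S3)** For large $t$, a semialgebraic function of $t$ has a convergent Puiseux expansion, which may be differentiated termwise.
- **(S4)** Let a subset of $\mathbb R^2$ be defined using $\ell$ existentially quantified variables and polynomials of degree at most $d$, where $d\ge2$. Then it has a quantifier-free description by polynomials of degree $d^{O(\ell)}$.

We first show that the length of a run is at most proportional to its radius. This is a discrete form of the length bound of D'Acunto and Kurdyka [4]; see also [10].

LEMMA 2.3. *There is a constant $L$ such that $\sum_{k\le K}\|D^k\|\le LR$ whenever $R\ge1$ and $\|W^k\|\le R$ for all $k\le K$.*

*Proof.* The set $\mathcal S_R$ of pairs in $\mathcal S$ with $\|W\|\le R$ is compact. For $t\in f(\mathcal S_R)$, let $g(t)$ be the minimum of $\|D\|$ over the pairs in $\mathcal S_R$ with $f=t$. Choose a minimizer $(W(t),Z(t))$ semialgebraically in $(R,t)$, and apply (S2) to $g$ and the entries of this pair. On each resulting interval, (2.2) gives $1\le2g\|W'\|$. Hence $g>0$ there, and monotonicity of the entries yields
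$$\int\frac{dt}{g(t)}\le2\int\|W'(t)\|\,dt\le4mnR.$$

Put $d_k=\|D^k\|$, so that $g(f_k)\le d_k\le\sqrt F$. The indices $k\le K$ with $f_k$ in a given interval are consecutive, say $a,\dots,b$. For $a\le k<b$, (2.1) gives
$$\frac1{c_\alpha}\int_{f_{k+1}}^{f_k}\frac{dt}{g(t)}\ \ge\ \begin{cases}d_k&\text{if $g$ is nondecreasing,}\\ d_k^2/d_{k+1}\ge2d_k-d_{k+1}&\text{if $g$ is nonincreasing.}\end{cases}$$
In both cases $\sum_{k=a}^b d_k\le4mnR/c_\alpha+2\sqrt F$.

Among the indices for which $f_k$ equals a given exceptional point, all but the last have $d_k=0$. Summing over at most $\nu$ intervals and $\nu$ points proves the lemma. □

It follows that a run cannot escape by steps that are almost orthogonal to the iterate. Separating the radial part of a gradient in this way is an idea from [12, 9].

LEMMA 2.4. *Let $\theta>0$. Suppose that for every $\tau>0$ there is $C\ge0$ such that*
$$|\langle D,Z\rangle|\le\tau\|Z\|\,\|D\|+C\|Z\|^{-\theta} \tag{2.3}$$
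*for all pairs in $\mathcal S$ with $\|Z\|$ sufficiently large. Then $\|W^k\|=O(k^{1/(2+\theta)})$. If $C=0$ is always admissible, the iterates are bounded.*

*Proof.* Take $\tau=1/(16L)$. Let $R=\max_{j\le k}\|W^j\|$ be attained at $j=b$. We may assume that $R$ exceeds a suitable constant. Let $a<b$ be the last index with $\|W^a\|\le R/2$.

Steps have length at most $2\sqrt F$, so $\|W^{a+1}\|^2\le R^2/2$. Moreover, $R/4\le\|Z^j\|\le R$ for $a<j<b$. Summing (2.1) over these indices and applying (2.3) and Lemma 2.3, we get
$$R^2/2\le4\tau LR^2+4Ck(R/4)^{-\theta}.$$
The first term on the right is $R^2/4$, and both assertions follow. □

Next we convert a growth bound into a convergence rate. The finiteness assertion below is a form of the Sard theorem at infinity [13].

LEMMA 2.5. *Let $\gamma\in[0,1/2)$ be rational. Every run with $\|W^k\|=O(k^\gamma)$ satisfies*
$$f_k-f_\infty=O(k^{2\gamma-1}),\qquad \liminf_{k\to\infty}\|Z^k\|\,\|D^k\|=0.$$
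*For a fixed instance, the limits $f_\infty$ of all such runs with $f_1\le F$ form a finite set.*

*Proof.* By Lemma 2.3, there is a constant $C$ such that every $k$ has an index $j(k)\in[k/2,k]$ whose pair satisfies
$$\|W\|\le Ct^\gamma,\qquad \|D\|\le Ct^{\gamma-1} \tag{2.4}$$
with $t=k$. This proves the assertion about the lower limit.

For real $t\ge1$, let $E_t$ be the set of values of $f$ on the pairs in $\mathcal S$ satisfying (2.4). These sets are compact and form a semialgebraic family. Suppose $y(t)\in E_t$ is a semialgebraic function defined for large $t$. By (S1) it comes from a semialgebraic curve satisfying (2.4). By (S3), $\|W'(t)\|=O(t^{\gamma-1})$, so (2.2) gives $y'(t)=O(t^{2\gamma-2})$. Therefore
$$y(t)-y(\infty)=O(t^{2\gamma-1}). \tag{2.5}$$

For large $t$, $E_t$ is a union of a fixed number of closed intervals with semialgebraic endpoints. The two endpoints of each interval have the same limit. Otherwise the interval would eventually contain $y_0+t^{-\epsilon}$ for some constant $y_0$ and some rational $\epsilon\in(0,1-2\gamma)$, contradicting (2.5).

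Thus $E_t$ lies within $O(t^{2\gamma-1})$ of a fixed finite set. Since $f_{j(k)}\in E_k$ tends to $f_\infty$, that set contains $f_\infty$, and
$$0\le f_k-f_\infty\le f_{j(k)}-f_\infty=O(k^{2\gamma-1}).$$
Finally, repeat the argument with $C=1$ and a fixed rational exponent in $(\gamma,1/2)$. Then (2.4) still holds for large $k$, and the finite set no longer depends on the run. □

It remains to establish (2.3). For rank one, we find a cut in the observation graph that is crossed only by small entries of $Z$.

LEMMA 2.6. *Consider (1.1) with $p=1$ and $s=s(\Omega)$. If $s\ge2$, the hypothesis of Lemma 2.4 holds with $\theta=1/(s-1)$. If $s=1$, it holds with $C=0$.*

*Proof.* Write $Z=\sigma uv^\top$ with unit vectors $u,v$, so that $Nv=0$ and $u^\top N=0$. On $\Omega$, the entries of $Z$ and $N$ are bounded in absolute value by $\kappa=\sqrt F+\max_\Omega|M_{ij}|$. Fix $\tau>0$, assume $\tau^2\sigma\ge\kappa$, and put
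$$\varepsilon=\kappa\Big(\frac{\kappa}{\tau^2\sigma}\Big)^{1/(s-1)}\le\kappa\quad\text{if }s\ge2,\qquad \varepsilon=0\quad\text{if }s=1.$$

For each $(i,j)\in\Omega$, draw an arc from row $i$ to column $j$. Draw the reverse arc as well if $|Z_{ij}|>\varepsilon$. Let $I$ and $J$ be the rows and columns reachable from the rows with $|u_i|>\tau$, including those rows themselves.

Take $j\in J$ and a shortest directed path $i_1,j_1,\dots,i_t,j_t=j$ with $|u_{i_1}|>\tau$. An observed entry $(i_a,j_b)$ with $a<b$ would shorten the path. The path is therefore a staircase, and $t\le s$. Since $Z$ has rank one,
$$|Z_{i_1j}|=\frac{\prod_{a\le t}|Z_{i_aj_a}|}{\prod_{a<t}|Z_{i_{a+1}j_a}|}\le\tau^2\sigma.$$
Indeed, the quotient is at most $\kappa(\kappa/\varepsilon)^{s-1}$ if $s\ge2$, and at most $\kappa$ if $s=1$. Hence $|v_j|\le\tau$ for all $j\in J$.

Let $P_I,P_J$ be the coordinate projectors, and set $H=P_IZ-ZP_J$. Then $\langle N,H\rangle=0$. The matrix $H$ equals $Z$ on $I\times J^c$, equals $-Z$ on $I^c\times J$, and vanishes elsewhere. By reachability, the first block has no observed entries, and the observed entries of the second satisfy $|Z_{ij}|\le\varepsilon$. As $N-D$ is supported on $\Omega$,
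$$|\langle D,H\rangle|=|\langle N-D,H\rangle|\le mn\kappa\varepsilon.$$
Also $\|Z-H\|\le\|P_{I^c}Z\|+\|ZP_J\|\le(\sqrt m+\sqrt n)\tau\sigma$. Thus
$$|\langle D,Z\rangle|\le(\sqrt m+\sqrt n)\tau\sigma\|D\|+mn\kappa\varepsilon.$$
Rescaling $\tau$ gives (2.3). □

LEMMA 2.7. *There is an integer $\Delta=2^{O(p(m+n))}$ such that the hypothesis of Lemma 2.4 holds with $\theta=1/\Delta$ for all $\mathcal A$ and $b$.*

*Proof.* Consider triples $(U,\Sigma,V)$, where $U\in\mathbb R^{m\times p}$ and $V\in\mathbb R^{n\times p}$ have orthonormal columns and $\Sigma\in\mathbb R^{p\times p}$. Put
$$Z=U\Sigma V^\top,\qquad E=\mathcal A^\top(\mathcal A(Z)-b),\qquad G=\Pi E,$$
where $\Pi X=X-(I-UU^\top)X(I-VV^\top)$ is an orthogonal projector.

For a pair in $\mathcal S$, choose $U,V$ to be leading singular vectors of $W$ that produce $Z$. Then $\Pi N=0$ and $D=N+E$, so $G=\Pi D$. It follows that $\|E\|^2\le F$, $\|G\|\le\|D\|$ and $\langle G,Z\rangle=\langle D,Z\rangle$. It therefore suffices to prove $\|Z\|\,\|G\|=O(\|Z\|^{-1/\Delta})$ on the set
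$$\mathcal E=\{(U,\Sigma,V):\ \|E\|^2\le F,\ \ \langle G,Z\rangle^2\ge\tau^2\|Z\|^2\|G\|^2\}.$$

Let $h(r)$ be the maximum of $\|G\|$ on the compact set $\mathcal E\cap\{\|Z\|=r\}$, or zero if that set is empty. If $h$ vanishes for large $r$, we are done. Otherwise $h(r)\sim cr^{-1-\theta_0}$ with $c>0$ and $\theta_0$ rational. Along a semialgebraic curve of maximizers, (S3) gives $Z'=Z/r+o(1)$. Since $\Pi Z'=Z'$,
$$\Big|\frac d{dr}\|E\|^2\Big|=2|\langle G,Z'\rangle|\ge\tau h(r)$$
for large $r$. The function $\|E\|^2$ is bounded and eventually monotone. Hence $h$ is integrable at infinity, and $\theta_0>0$.

The image of $\mathcal E$ under $(\|Z\|,\|G\|)$ is defined using at most $2p(m+n)$ quantified variables and polynomials of absolutely bounded degree. By (S4), it is described by polynomials of degree at most $\Delta=2^{O(p(m+n))}$. The points $(r,h(r))$ are boundary points of this image. So some nonzero polynomial of degree at most $\Delta$ vanishes at $(r,h(r))$ for all large $r$. Two of its monomials must have the same order of growth. Thus the denominator of $\theta_0$ is at most $\Delta$, and $\theta_0\ge1/\Delta$. □

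THEOREM 2.8. *The following statements hold for every run of Algorithm 1.*

*(i) For model (1.1) with $p=1$, the bounds (1.2) hold with $s=s(\Omega)$.*

*(ii) For arbitrary $p$, $\mathcal A$ and $b$, put $\omega=1/(2\Delta+1)=2^{-O(p(m+n))}$. Then $\|Z^k\|=O(k^{(1-\omega)/2})$ and $f_k-f_\infty=O(k^{-\omega})$.*

*Proof.* Apply Lemma 2.4 with Lemma 2.6 or Lemma 2.7, and then Lemma 2.5. □

## 3. Worst-case examples

We now show that Theorem 2.8(i) is exact for $s\ge2$, and that the exponential dependence on the dimension in (ii) is necessary.

### 3.1. Setup

The rank-one examples rely on a barrier of the kind observed in [5]. The subdiagonal entries of the iterate have the wrong sign, and cannot change sign without sending unobserved entries through infinity.

Fix $s\ge2$ and $\eta=1/(2s^3)$. Call an instance with $s$ rows *triangular* if it has the following properties.

- Its rows and $s$ of its columns, both numbered $1,\dots,s$, form a staircase.
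- In the staircase, $M_{ii}\ge3/4$, $M_{i+1,i}<0$, and $|M_{ij}|\le\eta$ for all observed entries with $i>j$.
- Every other column, called a *leaf*, has exactly one observed entry, whose value is at least $3/4$.

LEMMA 3.1. *Run Algorithm 1 with $p=1$ on a triangular instance. Suppose that, for some $k_0$, $f_{k_0}\le\eta^2$ and the $s\times s$ staircase block of $Z^{k_0}$ is entrywise positive. Then*
$$\|Z^k\|=\Theta\big(k^{\frac{s-1}{2s-1}}\big),\qquad f_k-f_\infty=\Theta\big(k^{-\frac1{2s-1}}\big). \tag{3.1}$$

*Proof.* Let $k\ge k_0$ and $Z=Z^k$. Then $Z_{ii}\ge1/2$ and $|Z_{i+1,i}|\le2\eta$. The identity $Z_{i,i+1}Z_{i+1,i}=Z_{ii}Z_{i+1,i+1}$ gives $|Z_{i,i+1}|\ge1/(8\eta)>2\eta$. On unobserved entries,
$$Z^{k+1}-Z^k=(1-\alpha)D^k-D^{k+1},$$
which is at most $2\eta$ in absolute value. So the superdiagonal stays positive, and hence so does the whole block.

Let $\zeta=\max_iZ_{i+1,i}$. For $i\ge j+2$ we have $Z_{ij}=Z_{i,i-1}Z_{i-1,j}/Z_{i-1,i-1}\le2\zeta Z_{i-1,j}$. Therefore
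$$Z_{ij}\le2\zeta^2\quad(i\ge j+2),\qquad Z_{1s}=\frac{\prod_iZ_{ii}}{\prod_iZ_{i+1,i}}\ge2^{-s}\zeta^{1-s}. \tag{3.2}$$

We next identify $f_\infty$. For $(i,j)\in\Omega$ put $\psi_{ij}=(M_{ij}-Z_{ij})Z_{ij}$. Each row or column of $N$ is orthogonal to the corresponding row or column of $Z$. Hence every row sum and column sum of $\psi$ is at most $\|D\|\,\|Z\|$ in absolute value. By Theorem 2.8 and Lemma 2.5, these sums tend to zero along a subsequence.

Along this subsequence, $\psi\to0$ on the leaves, so their residuals tend to zero. Weighting the row and column sums of the staircase by their indices now gives $\sum(i-j)\psi_{ij}\to0$. On the other hand, by (3.2),
$$\sum(i-j)\psi_{ij}\le-\zeta^2+s^3\eta\zeta^2=-\zeta^2/2.$$
Thus $\zeta\to0$. It follows that $\psi_{ii}\to0$, and so $Z_{ii}\to M_{ii}$. Since also $D^k\to0$, the limit $f_\infty$ is the sum of $M_{ij}^2$ over the observed entries below the diagonal of the staircase.

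Put $\epsilon=\min_i|M_{i+1,i}|$. For every $k\ge k_0$, summing over those same entries and using (3.2) gives
$$f_k-f_\infty\ge\sum(Z_{ij}^2-2M_{ij}Z_{ij})\ge\zeta^2+2\epsilon\zeta-2s^2\eta\zeta^2\ge c\|Z^k\|^{-1/(s-1)}$$
with $c>0$. Substituting either upper bound in (1.2) gives the lower bound for the other quantity. □

### 3.2. Examples of rank one

THEOREM 3.2. *Let $p=1$ and $\alpha\in(0,2)$. For every pattern with $s=s(\Omega)\ge2$, there are a rank-one matrix $M$ and a start $Z^0$ for which (3.1) holds.*

*Proof.* Fix a staircase of size $s$ and put $\epsilon=\eta/(2s)$. Define
$$M_{i_aj_b}=(-\epsilon)^{a-b},\qquad Z^0_{i_aj_b}=\epsilon^{a-b},$$
and set all other entries to zero. Both matrices have rank one. The rows and columns outside the staircase remain zero throughout the run, so the run reduces to one on a triangular instance.

We have $\|W^1-Z^0\|\le2s\epsilon=\eta$. Hence $f_1\le\eta^2$ and $\|Z^1-Z^0\|\le2\eta$. The diagonal and superdiagonal of the staircase block of $Z^1$ are therefore positive, and so is the whole block. Lemma 3.1 applies. □

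In particular, for $p=1$ the iterates are bounded for all data and starts if and only if $s(\Omega)=1$.

The start in Theorem 3.2 was chosen to have the wrong signs. We now show that the method can produce these signs itself.

THEOREM 3.3. *Let $p=1$, $\alpha=1$ and $Z^0=0$. For every $s\ge4$ there is an $s\times2s$ pattern with $s(\Omega)=s$ such that (3.1) holds for a nonempty open set of data.*

*Proof.* Put
$$\vartheta=\frac{\eta}{4s},\qquad \mu_1=1,\qquad \mu_i=\vartheta^{2(s+i)}\ \ (2\le i\le s),\qquad \beta=2\mu_2^2\le\frac{\mu_s}{100}.$$
Let $B$ be lower triangular with $B_{ii}=1$, $B_{i+1,i}=0$ and $B_{ij}=\vartheta$ for $i\ge j+2$. We first use the data
$$M=[\,\operatorname{diag}(\mu)\ \ \ \delta B\,],$$
observing the diagonal of the first block and the lower triangle of the second. The first $s$ columns are leaves, and we call the others *light*.

Let $K=\lceil\delta^{-3/2}\rceil$. Asymptotic notation in this proof refers to $\delta\to0$, uniformly for $k\le K$. We will show that some iterate is positive and has objective below $\eta^2\delta^2$.

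Rows $i,j$ with $|i-j|\ge2$ have positive data in a common column. For $s\ge4$, these pairs connect all rows. By induction and the Perron–Frobenius theorem, $W^k$ is nonnegative with a simple largest singular value, and
$$Z^k=\sigma_ku^k(v^k)^\top$$
with positive unit vectors and $\sigma_k\ge1$. Comparison of $W^1$ with $e_1e_1^\top$ gives $f_1\le\beta$ for small $\delta$. Hence $\sum_k\|D^k\|^2\le\beta$. Write $z_i=\sigma u_iv_i$ for the fitted value of the observed entry of leaf $i$, so that $|z_i-\mu_i|\le\sqrt\beta$.

*Step 1: rows and leaves stay balanced.* We use an analogue of the balancing laws for factorized gradient flows [7]. Let $x^k$ be the squared norm of a fixed row or column of $W^k$, and let $d^k$ be the same row or column of $D^k$. With $\psi$ as in Lemma 3.1, the orthogonality noted there gives
$$x^{k+1}-x^k=2\sum_e\psi_e^k-\|d^k\|^2, \tag{3.3}$$
where $e$ runs over the observed entries of that row or column.

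In a light column, $\psi_e^k\le M_e^2/4\le\delta^2$. Hence each sum $\sum_{t<k}\psi_e^t$ is at most $\delta^2K=o(1)$. Summing (3.3) and using $x^k\ge0$ shows that these sums are $o(1)$ in absolute value. It also shows that the light columns of $W^k$ have norm $o(1)$, and so the light coordinates of $v^k$ are $o(1)$.

Now subtract (3.3) for leaf $i$ from (3.3) for row $i$. Their squared norms in $W^k$ differ by at most $\beta+o(1)$. Passing to $Z^k$ changes the difference by at most $\beta$. Thus
$$\sigma^2|u_i^2-v_i^2|\le3\beta,\qquad\text{and so}\qquad|\sigma^2u_i^2-\sigma z_i|\le3\beta. \tag{3.4}$$
Summing over $i$ gives $\sigma^2\le\frac32\sigma+1$, so $\sigma\le2$.

*Step 2: all coordinates of $u^k$ become bounded below.* Both $Z^k$ and $Z^{k+1}$ are within $\sqrt\beta$ of $W^{k+1}$. Since their norms are at least one, $\langle u^k,u^{k+1}\rangle$ and $\langle v^k,v^{k+1}\rangle$ are both at least $1-2\beta$.

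The matrix $W^{k+1}$ is $Z^k$ plus the residual $M-Z^k$ on $\Omega$. Its singular vector equations for leaf $i$ and row $i$ therefore give
$$\begin{aligned}\sigma_{k+1}v_i^{k+1}&\ge(1-2\beta)\sigma_kv_i^k+(\mu_i-z_i^k)u_i^{k+1},\\ \sigma_{k+1}u_i^{k+1}&\ge(1-2\beta-o(1))\sigma_ku_i^k+(\mu_i-z_i^k)v_i^{k+1}.\end{aligned}$$
In the second line we dropped the nonnegative light data and used Step 1. With $w_i=\sigma(u_i+v_i)$, we obtain
$$w_i^{k+1}\ge(1-3\beta)w_i^k+\frac{\mu_i-z_i^k}{\sigma_{k+1}}\,w_i^{k+1}.$$
In particular, $w_i^{k+1}\ge w_i^k/2$. If $w_i^k\le\sqrt{\mu_i}$, then $z_i^k\le\mu_i/4$, and the same inequality gives $w_i^{k+1}\ge(1+\mu_s/8)w_i^k$.

At the first iterate, $\sigma^2u=WW^\top u$ implies $u_i\ge\vartheta\delta^2u_j/4$ whenever $|i-j|\ge2$. By connectivity, $w_i^1\ge c\delta^{2s}$ for some $c>0$. Hence $w_i^k\ge\sqrt{\mu_i}/2$ from a time $O(\log(1/\delta))$ until time $K$. By (3.4),
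$$\sigma_k^2(u_i^k)^2\ge\mu_i/16-3\beta\ge\mu_i/32\qquad(K/3\le k\le K). \tag{3.5}$$

*Step 3: the objective becomes small.* Let $K/3\le k\le K$. In any column, consider the observed part of $N$. By $u^\top N=0$ and (3.5), its component along the corresponding part of $u$ is $O(\|D^k\|)$. Its orthogonal component equals that of the data. Thus $z_i=\mu_i+O(\|D^k\|)$ and
$$f_k=\delta^2\sum_{j=1}^s\min_{\lambda\in\mathbb R}\sum_{i\ge j}(B_{ij}-\lambda u_i)^2+O(\|D^k\|^2). \tag{3.6}$$

By (2.1), some $k\in[K/3,2K/3]$ has $\|D^k\|^2=O(\delta^{3/2})$. Then $f_k=O(\delta^{3/2})$ by (3.6). Applying (2.1) again, some $k_0\in[2K/3,K]$ has $\|D^{k_0}\|^2=O(\delta^3)$.

At that index, (3.4) gives $\mu_i/2\le\sigma u_i^2\le3\mu_i/2$. Hence $u_i/u_j\le2\vartheta$ for $i>j$. Taking $\lambda=1/u_j$ in (3.6), we get
$$f_{k_0}\le(4s^2\vartheta^2+o(1))\delta^2<\eta^2\delta^2.$$

*Step 4: perturbation.* Fix such a small $\delta<\mu_s$. The largest singular values are simple, so the first $k_0$ iterates depend continuously on the data near $M$. Positivity of $Z^{k_0}$ and the last strict inequality therefore hold on a neighborhood of $M$. Restrict to the open part of a small such neighborhood in which the subdiagonal of the light block is negative. After division by $\delta$, these instances are triangular. The iteration commutes with this scaling, so Lemma 3.1 applies. □

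The example extends to any $p$. Append $p-1$ fully observed rows and columns forming a diagonal block $\Lambda I$, with $\Lambda>\sqrt{f_1}$. The second singular value of the original block is always at most $\sqrt{f_1}$, so every truncation keeps the new block. Thus, even from the zero start, no exponent below $1/2$ bounds the growth of the iterates for all matrix sizes.

### 3.3. Examples of higher rank

In rank one, entries multiply along paths. In rank two, a pattern can also square a large quantity. Repeated squaring is the idea behind Khachiyan's large solutions of semidefinite programs (see [17]). Here it must be enforced by prescribed entries alone, and must tolerate errors in all of them.

Given four rows $x,y,x',y'$, a *link* $\Gamma(x,y;x',y')$ adds one row $z$ and five columns with the data
$$\begin{array}{c|ccccc}x&1&0&1&*&*\\ y&0&1&-1&*&*\\ x'&*&0&*&1&0\\ y'&0&*&*&0&1\\ z&*&*&0&1&1\end{array}$$
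The stars and all other entries of the new row and columns are unobserved.

Fix $q\ge2$. Take rows $a_0,b_0,\dots,a_q,b_q$ and the links
$$\Gamma(a_i,b_i;a_{i+1},b_{i+1})\quad(0\le i<q),\qquad \Gamma(a_i,b_0;a_{i+1},b_i)\quad(1\le i<q).$$
Add a last column with data $0,0,1$ in rows $a_0,b_0,a_1$. The resulting instance has $4q+1$ rows and $10q-4$ columns. Let $\rho(Z)=\sum_\Omega(Z_{ij}-M_{ij})^2$ be its squared residual.

LEMMA 3.4. *On matrices of rank at most two, $\inf\rho=0$, and $\rho(Z)\ge c(1+\|Z\|)^{-2^{2-q}}$ for some $c=c(q)>0$.*

*Proof.* Represent rows and columns by vectors in $\mathbb R^2$, with entries given by inner products. Suppose $x,y$ are independent and $(x',y')=\lambda(x,y)$ with $\lambda\ne0$. Then a link can be fitted exactly, with $z=x'+y'$. So all links are fitted by
$$a_0=e_1,\qquad b_0=e_2,\qquad (a_i,b_i)=t^{2^{i-1}}(a_0,b_0)\quad(i\ge1).$$
Taking $e_1/t$ for the last column gives $\rho=t^{-2}$. Hence $\inf\rho=0$.

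Now let $Z$ have rank at most two and $\rho(Z)\le\epsilon^2$, with $\epsilon>0$ small. Constants below depend only on $q$, and row names denote the actual rows of $Z$.

In a link, the first two columns show that $x,y$ form a basis of the row space. Thus $\binom{x'}{y'}=T\binom xy$ for a $2\times2$ matrix $T$. The last two columns give $z=(1+O(\epsilon))x'+(1+O(\epsilon))y'$. The zeros at $(x',2)$, $(y',1)$ and $(z,3)$ then give
$$|T_{12}|+|T_{21}|+|T_{11}-T_{22}|=O\big(\epsilon(1+\|T\|)\big).$$
Consequently,
$$\|T\|\ge1\quad\Longrightarrow\quad T=T_{11}(I+O(\epsilon)). \tag{3.7}$$

For the link $\Gamma(a_0,b_0;a_1,b_1)$, the last column of the instance gives $1-\epsilon\le(|T_{11}|+|T_{12}|)\epsilon$. So (3.7) applies, and $t=T_{11}$ satisfies $|t|\ge c/\epsilon$. We claim that
$$\binom{a_i}{b_i}=t_i(I+O(\epsilon))\binom{a_0}{b_0},\qquad t_i=t^{2^{i-1}}\quad(1\le i\le q). \tag{3.8}$$

This holds for $i=1$. Assume it for some $i<q$. Let $[\cdot,\cdot]$ be the determinant on the row space, normalized by $[a_0,b_0]=1$. Write $\approx$ for equality up to a factor $1+O(\epsilon)$. Then $[a_i,b_0]\approx t_i$ and $[a_i,b_i]\approx t_i^2$.

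In the link $\Gamma(a_i,b_0;a_{i+1},b_i)$ we have
$$T_{22}=[a_i,b_i]/[a_i,b_0]\approx t_i.$$
By (3.7), $\det T\approx t_i^2$, and hence $[a_{i+1},b_i]\approx t_i^3$. In the link $\Gamma(a_i,b_i;a_{i+1},b_{i+1})$ we therefore have
$$T_{11}=[a_{i+1},b_i]/[a_i,b_i]\approx t_i.$$
Applying (3.7) once more proves (3.8) for $i+1$.

By (3.8), the entry of $a_q$ in the first column of $\Gamma(a_0,b_0;a_1,b_1)$ is $\approx t_q$. So $\|Z\|\ge c\,\epsilon^{-2^{q-1}}$ whenever $\rho(Z)\le\epsilon^2$ and $\epsilon$ is small enough. This gives the stated bound. □

THEOREM 3.5. *Let $p,q\ge2$, $n\ge10q+p$ and $\alpha\in(0,2)$. There is an $n\times n$ instance of (1.1) with infimum zero such that every run of Algorithm 1 satisfies*
$$f_k\ge c\,k^{-2^{1-q}}$$
*for some $c>0$. For a nonempty open set of starts, $f_\infty=0$, and $\|Z^k\|$ is not $O(k^\gamma)$ for any $\gamma<\frac12-2^{-q}$.*

*Proof.* Enlarge the preceding instance by fully observed rows and columns, which contain a diagonal block $I_{p-2}$ and zeros elsewhere. The infimum is zero by Lemma 3.4.

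Let $\bar W^k$ be the original block of $W^k$. The $p$ largest singular values of $W^k$ either omit one of the added ones or include at most two singular values of $\bar W^k$. Hence
$$f_k\ge\min\Big\{1,\ \min_{\operatorname{rank}Z\le2}\|\bar W^k-Z\|^2\Big\}\ge c(1+\|W^k\|)^{-2^{2-q}},$$
where we used Lemma 3.4 and the fact that truncation does not increase the norm. Theorem 2.8(ii) gives $\|W^k\|=O(\sqrt k)$, which proves the first assertion.

By Theorem 2.8(ii) and Lemma 2.5, runs with $f_1\le1$ have only finitely many limit values. So there is $\epsilon_0>0$ such that $f_1<\epsilon_0$ implies $f_\infty=0$. The starts with $f_1<\epsilon_0$ form an open set, which is nonempty because the infimum is zero. For these starts, a bound $\|Z^k\|=O(k^\gamma)$ with rational $\gamma\in[0,\frac12-2^{-q})$ would give $f_k=O(k^{2\gamma-1})$ by Lemma 2.5. This contradicts the first assertion. □

For $\alpha=1$, the squared residual of $Z^k$ on $\Omega$ is at least $f_{k+1}$. On this instance, the stopping rule [18, (3.1)] therefore needs at least a constant times $\mathit{tol}^{-2^{q-1}}$ iterations from any fixed start.

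Table 3.1 collects the resulting exponents.

**Table 3.1.** Best exponent $\omega$ in $f_k-f_\infty=O(k^{-\omega})$ that is valid for all data and starts.

| Patterns | Rank | $\omega$ |
|---|---|---|
| Nested row supports, of $s\ge2$ distinct nonempty types | $1$ | $1/(2s-1)$ |
| Random $n\times n$, fixed sampling probability in $(0,1)$ | $1$ | $\Theta(1/\log n)$ with probability tending to one |
| All $n\times n$ patterns, $n\ge2$ | $1$ | $1/(2n-1)$ |
| All $n\times n$ patterns | fixed $p\ge2$ | $2^{-\Theta(n)}$ |

For the first line, order the distinct supports by inclusion and choose a new column from each. This gives a longest staircase.

For the second line, let entries be observed independently with probability $\pi$. The expected number of staircases of size $t$ is at most $n^{2t}(1-\pi)^{t(t-1)/2}$, so $s(\Omega)=O(\log n)$ with probability tending to one. Conversely, take $t=\lfloor\frac12\log_{1/(1-\pi)}n\rfloor$ and choose $i_1,j_1,i_2,j_2,\dots$ greedily from disjoint groups of size $\lfloor n/t\rfloor$. Each candidate is tested on fresh entries and succeeds with probability at least $\pi n^{-1/2}$. All choices therefore succeed with probability tending to one.

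## 4. Conclusion

For matrix completion, the boundedness lemma of Shen and Liu has to be replaced by a polynomial growth bound. In rank one, the longest staircase of the pattern decides whether the iterates can diverge. When they can, it gives the exact worst-case exponents for both their growth and the convergence of the objective. From rank two on, the objective still converges polynomially, but the worst-case exponent is exponentially small in the dimension.

Two questions remain open. In Theorem 3.5 the lower bound on $f_k$ holds from every start, but we have proved $f_\infty=0$ only on an open set of starts. We do not know whether $f_k-f_\infty$ can have an exponentially small exponent when $Z^0=0$. We also do not know which invariant of an individual pattern determines its exponent for $p\ge2$.
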